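# The Complexity of Certifying Mixing in Average Reward MDPs with a Recurrent State

Claude

*Autonomous unpublished manuscript*

**Keywords:** Average Reward, Mixing Time, Hardness of Approximation.

## Summary

Powell, Kwon, Xie & Lyu (2026) showed that policy optimization can use the hitting time $h$ of one recurrent state in place of the uniform mixing time $t_{\rm mix}$. A linear program computes $h$. We determine how well $t_{\rm mix}$ can be computed in their class of MDPs.

## Contribution(s)

1. When every action keeps the current state with probability at least $\varepsilon$, we approximate $t_{\rm mix}$ within a factor $O(h/\varepsilon)$ in polynomial time. This is optimal up to a universal constant for all large fixed $h$, unless P = NP.
   **Context:** The bound $t_{\rm mix}=O(h^2/\varepsilon)$, which follows from standard arguments, gives only a factor $O(h^2/\varepsilon)$.
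2. Without such holding, deciding whether $t_{\rm mix}$ is finite is coNP-complete for each fixed $h>2$, even if all policies are irreducible.
   **Context:** The hardness result of Tsitsiklis (2007) relies on multiple recurrent classes, which are excluded here.

## Abstract

We study the computation of the worst-case mixing time $t_{\rm mix}$ over the stationary policies of an explicitly given Markov decision process (MDP). Suppose that every policy reaches a fixed state within expected time $h$, and that every action has holding probability at least $\varepsilon\in(0,1/2]$. Let $\Phi(\tau)=h+\tau^2\log^2(1+h/\tau)/\varepsilon$. We give a polynomial-time algorithm that distinguishes $t_{\rm mix}\le\tau$ from $t_{\rm mix}>C\Phi(\tau)$. For fixed parameters with $h,\tau$ large enough, it is NP-hard to distinguish $t_{\rm mix}\le\tau$ from $t_{\rm mix}\ge c\Phi(\tau)$ whenever these cases are disjoint. The constants $c,C$ are universal, so the best approximation ratio is $\Theta(h/\varepsilon)$ unless P = NP. For irreducible MDPs without holding, finiteness of $t_{\rm mix}$ is decidable in polynomial time when $h\le2$ and is coNP-complete for each fixed $h>2$.

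## 1 Introduction

Many guarantees for average reward reinforcement learning are stated in terms of $t_{\rm mix}$, the largest mixing time of any policy. Some algorithms also take it as an input (Wei et al., 2020). Powell et al. (2026) replace it by the worst-case expected time $h$ to reach one state $\bar s$. Their examples show that $h$ can be far smaller than $t_{\rm mix}$. These examples are periodic chains perturbed by a small probability of staying in place.

The two parameters also differ computationally. Maximizing a hitting time over policies is itself an MDP. The mixing time of each single policy is easy to evaluate, but its maximum has no evident Bellman equation. This suggests the following question.

**Question.** *Given the transition kernel of an MDP with a recurrent state, what can be certified about its mixing time in polynomial time?*

A natural attempt is to find the policy that takes longest to reach $\bar s$ and measure its mixing time. This can be wrong by a factor of order $h^2$.

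**Example 1.1.** Take states $0,\dots,N-1$ and $w$, with $\bar s=0$. At state $i$, the action *advance* moves to $i+1 \bmod N$. The action *gamble* moves to $w$ with probability $1-i/N$ and to $0$ otherwise. State $w$ moves to $0$ with probability $1/(2N)$ and otherwise stays. Finally, skip every move with probability $1/2$.

Here $h=\Theta(N)$. The hitting time is maximized by always gambling, and this policy mixes in $O(1)$ steps. Always advancing takes $\Theta(N^2)$ steps to mix.

Our algorithm adds a second stage. It collects the states whose worst-case hitting time is nearly maximal, and computes how long a policy can avoid them. If they can be avoided for long, we obtain a slowly mixing policy. Otherwise every policy visits $\bar s$ at a steady rate, which rules out long periods.

**Contributions.** Throughout, let
$$\Phi(\tau)=h+\frac{\tau^2\log^2(1+h/\tau)}{\varepsilon}. \tag{1}$$

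- For hitting time $h$ and holding probability $\varepsilon$, our algorithm certifies the bound $O(\Phi(\tau))$ whenever $t_{\rm mix}\le\tau$. For fixed parameters with $h,\tau$ large, improving this by more than a universal constant is NP-hard. Both terms of (1), including the logarithm, are therefore necessary.
- For irreducible MDPs without holding, recognizing uniform mixing becomes intractable exactly when $h$ exceeds $2$.
- We also show that the coverage coefficient used by Powell et al. can be approximated within a factor $S$, the number of states, but not within $S^{1-\gamma}$ for any fixed $\gamma>0$ unless P = NP.

**Notation.** We write $\mathbb P^\pi_s$ and $\mathbb E^\pi_s$ for policy $\pi$ started at $s$. The letters $c,C$ denote positive universal constants, and $X\lesssim Y$ means $X\le CY$. Logarithms without a base are natural.

## 2 Related Work

**Classifying MDPs.** Kallenberg (2002) gave polynomial algorithms for recognizing irreducible and communicating MDPs. Tsitsiklis (2007) proved that checking the unichain property is NP-hard. After adding self-loops, this makes finiteness of $t_{\rm mix}$ hard to decide in general MDPs. A recurrent state removes that obstacle, since the unichain problem is then polynomial (Feinberg & Yang, 2008). We show that quantitative mixing and aperiodicity remain hard.

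Conserva & Rauber (2022) review the mixing time and the distribution mismatch coefficient as measures of the difficulty of an MDP. We know of no earlier tight approximability result for either.

**Computing mixing times.** Bhatnagar et al. (2011) prove hardness for a single chain on an exponentially large, implicitly described state space. Blondel & Olshevsky (2014) prove hardness for arbitrary products from a given set of stochastic matrices. Wolfer & Kontorovich (2019) study statistical estimation for one chain. Here the model is explicit and policies are stationary.

**Hitting and mixing.** For one reversible lazy chain, the mixing time is equivalent to the hitting time of large sets (Oliveira, 2012; Peres & Sousi, 2015). Morimura et al. (2014) use hitting times as a proxy for the mixing time of the current policy in a policy gradient method. Our bounds concern all policies at once and need no reversibility.

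**Table 1:** Polynomial-time guarantees. Optimality statements assume P ≠ NP.

| Quantity | Assumptions | Guarantee | Source |
|---|---|---|---|
| $h$, $t_{\rm hit}$ | 4.1, 4.2 | exact | classical (Fact 3.1) |
| $t_{\rm mix}$ | 4.1–4.3 | optimal factor $\Theta(h/\varepsilon)$ | this work |
| whether $t_{\rm mix}<\infty$ | 4.1, 4.2 | in P for $h\le2$, coNP-complete for $h>2$ | this work |
| $C_{\rm cov}$ | 4.1, 4.2 | factor $S$, but not $S^{1-\gamma}$ | this work |

## 3 Preliminaries

An MDP has a finite state set $\mathcal S$ of size $S$, a finite action set, and a kernel $P(s'|s,a)$ given as a table of rationals. Policies are stationary and may be randomized. If the chain $P_\pi$ has a unique stationary distribution $\mu^\pi$, let
$$t_{\rm mix}(\pi)=\inf\Big\{t\ge1:\max_s\|P_\pi^t(s,\cdot)-\mu^\pi\|_{TV}<\tfrac14\Big\},\qquad t_{\rm mix}=\sup_\pi t_{\rm mix}(\pi).$$
Put $\bar d_\pi(t)=\max_{s,s'}\|P^t_\pi(s,\cdot)-P^t_\pi(s',\cdot)\|_{TV}$. This function is nonincreasing and submultiplicative (Levin & Peres, 2017, Chapter 4), and
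$$\bar d_\pi(t)<\tfrac14\ \Rightarrow\ t_{\rm mix}(\pi)\le t,\qquad \bar d_\pi(t)\ge\tfrac12\ \Rightarrow\ t_{\rm mix}(\pi)>t. \tag{2}$$
An *$R$-approximation* of a quantity $X$ is a number in $[X,RX]$.

For nonempty $B\subseteq\mathcal S$, let $T_B=\inf\{t\ge0:s_t\in B\}$ and $v_B(s)=\sup_\pi\mathbb E^\pi_s[T_B]$.

**Fact 3.1.** *In polynomial time one can compute $\|v_B\|_\infty\in[0,\infty]$ and a deterministic policy $\pi_B$ with $\max_s\mathbb E_s^{\pi_B}[T_B]=\|v_B\|_\infty$. If this value is finite, one also obtains $v_B$, which satisfies*
$$v_B(s)=1+\max_a\sum_{s'}P(s'|s,a)v_B(s')\qquad(s\notin B), \tag{3}$$
*and $\pi_B$ attains the maximum.*

Indeed, start from $\mathcal S\setminus B$ and repeatedly delete states at which every action can leave the current set. If any states survive, some policy avoids $B$ forever. Otherwise this is a stochastic shortest path problem in which all policies terminate, and linear programming solves it (Bertsekas & Tsitsiklis, 1991).

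A *Label Cover* instance is a bipartite graph $(U,W,E)$ without isolated vertices, with a map $\varphi_e:\Sigma\to\Sigma$ on each edge. Labels $\alpha_u,\beta_w\in\Sigma$ satisfy $e=(u,w)$ if $\varphi_e(\alpha_u)=\beta_w$.

**Fact 3.2.** *The following problems are NP-hard.*

(i) *For each $\xi>0$ and some alphabet $\Sigma$ depending only on $\xi$: distinguishing fully satisfiable Label Cover instances from those in which no labeling satisfies more than a fraction $\xi$ of the edges* (Arora et al., 1998; Raz, 1998).

(ii) *For some universal $\rho>0$: distinguishing satisfiable 3-CNF formulas from those in which every assignment falsifies at least a fraction $\rho$ of the clauses* (Arora et al., 1998).

(iii) *For each $\gamma>0$: approximating the independence number of an $n$-vertex graph within $n^{1-\gamma}$* (Zuckerman, 2007).

## 4 Assumptions and Algorithm

### 4.1 Assumptions

The first two assumptions are those of Powell et al. (2026).

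**Assumption 4.1 (Irreducibility).** Every policy induces an irreducible chain.

Under this assumption, with $\pi^*$ an optimal policy for a given reward function, set
$$t_{\rm hit}=\sup_\pi\max_s\frac1{\mu^\pi(s)},\qquad C_{\rm cov}=\sup_\pi\sum_s\frac{\mu^{\pi^*}(s)}{\mu^\pi(s)}\le t_{\rm hit}.$$

**Assumption 4.2 (Recurrent state).** For a given state $\bar s$, the time $T^+=\inf\{t\ge1:s_t=\bar s\}$ satisfies $\mathbb E^\pi_s[T^+]\le h$ for all $\pi$ and $s$.

**Assumption 4.3 (Holding).** For some $\varepsilon\in(0,1/2]$, we have $P(s|s,a)\ge\varepsilon$ for all $s$ and $a$.

Holding is the source of aperiodicity in Examples 1.1, 7.1 and 7.2 of Powell et al. Our algorithm does not need Assumption 4.1, but all our hard instances satisfy it.

### 4.2 Algorithm Details

> **Algorithm 1**
>
> 1. Compute $v=v_{\{\bar s\}}$ and $\pi^\dagger=\pi_{\{\bar s\}}$.
> 2. Define the *deficit* $D(s)=\|v\|_\infty-v(s)$ and the sets $B_x=\{s:D(s)\le x\}$.
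> 3. Find the first $x\in\{1,2,4,\dots\}$ with $\|v_{B_x}\|_\infty\le x$.
> 4. If $x=1$, set $\hat\pi=\pi^\dagger$. Otherwise let $\hat\pi$ follow $\pi^\dagger$ on $B_{x/2}$ and $\pi_{B_{x/2}}$ elsewhere.
> 5. Output $x$ and $\hat\pi$.

Each $B_x$ is nonempty, and $B_x=\mathcal S$ once $x\ge\|v\|_\infty$. Hence the output satisfies $x\le2h$. Since $v$ has polynomial bit length, Step 3 makes polynomially many calls to Fact 3.1. The running time is polynomial in the input length, however large $h$ and $1/\varepsilon$ are.

## 5 Theoretical Analysis

**Theorem 5.1.** *Under Assumptions 4.2 and 4.3, the output of Algorithm 1 satisfies*
$$x/8\le t_{\rm mix}(\hat\pi)\le t_{\rm mix}\le C\,\Phi(x).$$

The function $\Phi$ is increasing and $\Phi(8\tau)\le64\Phi(\tau)$. The test $x\le8\tau$ therefore distinguishes $t_{\rm mix}\le\tau$ from $t_{\rm mix}>64C\Phi(\tau)$. The next theorem matches this guarantee.

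**Theorem 5.2.** *There is a universal $c>0$ with the following property. Fix integers $h,\tau\ge6000$ and a rational $\varepsilon\in(0,1/2]$ such that $c\Phi(\tau)>\tau$. Among MDPs satisfying Assumptions 4.1–4.3, it is NP-hard to distinguish $t_{\rm mix}\le\tau$ from $t_{\rm mix}\ge c\Phi(\tau)$.*

In the hard instances, the number of actions and the ratio $t_{\rm hit}/S$ are bounded in terms of $h,\tau,\varepsilon$.

**Corollary 5.3.** *Fix an integer $h$ above a universal constant and a rational $\varepsilon\in(0,1/2]$. Unless P = NP, the best polynomial-time approximation ratio for $t_{\rm mix}$ under Assumptions 4.1–4.3 is $\Theta(h/\varepsilon)$, with universal constants.*

*Proof.* Since $\log(1+y)\le\sqrt y$, we have $\Phi(x)\le h+xh/\varepsilon\le2xh/\varepsilon$. Thus $C\Phi(x)$ is a $(16Ch/\varepsilon)$-approximation. For the converse, apply Theorem 5.2 with $\tau=h$. ∎

Without holding, no finite approximation ratio is possible once $h>2$, unless P = NP. The critical value $2$ is the hitting time in Example 1.1 of Powell et al.

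**Theorem 5.4.** *Consider MDPs satisfying Assumptions 4.1 and 4.2.*

(i) *If $h\le2$, whether $t_{\rm mix}<\infty$ can be decided in polynomial time.*

(ii) *For each fixed rational $\delta\in(0,1]$, the problem is coNP-complete with $h=2+\delta$ and three actions. It is even NP-hard to distinguish $t_{\rm mix}\le C/\delta^2$ from $t_{\rm mix}=\infty$.*

**Proposition 5.5.** *Under Assumption 4.1, $C_{\rm cov}$ has a polynomial-time $S$-approximation. For every fixed $\gamma>0$, finding an $S^{1-\gamma}$-approximation is NP-hard, even with $h=3$ and two actions.*

We sketch why the same function (1) appears in both bounds.

For Theorem 5.1, the deficit $D$ grows by at least one per step in expectation until $\bar s$ is hit. Yet every policy returns to $\{D\le x\}$ within order $m=x\log(1+h/x)$ steps, except with probability $x/h$. The growth must therefore come from hitting $\bar s$, with probability $\gtrsim m/h$ in every window of length $Cm$. Within $O(h)$ steps, two copies of the chain can be made to visit $\bar s$ in the same window. Holding erases their remaining offset in $O(m^2/\varepsilon)$ steps.

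For Theorem 5.2, a walk on a cycle of length $N$ sends its position through a controlled channel about once every $\tau$ steps. It is NP-hard to tell whether some policy makes the channel noiseless or every policy makes it forgetful. A policy can use the channel to delay the return to $\bar s$, but only to about $\tau e^{N/\tau}$ steps. So the bound $h$ allows $N$ of order $\tau\log(1+h/\tau)$, and the noiseless walk needs order $N^2/\varepsilon$ steps to mix.

Full proofs are in Sections 7–10.

## 6 Conclusion

For MDPs with a recurrent state and positive holding probability, the best mixing bound that can be certified efficiently is given by (1) up to constants, unless P = NP. Without holding, recurrence can be verified in polynomial time, while verifying uniform mixing is coNP-complete. These results concern the parameters of an MDP and are not regret lower bounds. We do not know whether Theorem 5.2 holds in its full range with only two actions.

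## 7 Analysis of Algorithm 1 and Proof of Theorem 5.1

We have $0\le D\le h$, and $D$ is largest at $\bar s$. By (3), for $s\ne\bar s$ and every action $a$,
$$\sum_{s'}P(s'|s,a)D(s')\ge D(s)+1,\quad\text{with equality for }a=\pi^\dagger(s). \tag{4}$$

### 7.1 The Output Policy Mixes Slowly

**Lemma 7.1.** $t_{\rm mix}(\hat\pi)\ge x/8$.

*Proof.* This is clear if $x=1$. Otherwise put $y=x/2$ and $B=B_y$. By Step 3, $\|v_B\|_\infty>y$. In particular $B\ne\mathcal S$, so $\bar s\notin B$. Suppose that $t=t_{\rm mix}(\hat\pi)\le y/4$.

Start $\hat\pi$ at a state $s^*$ with $D(s^*)=0$, and let $\sigma$ be its exit time from $B$. Equality holds in (4) before $\sigma$, so
$$\mathbb E[D(s_{t\wedge\sigma})]=\mathbb E[t\wedge\sigma]\le t.$$
Since $D>y$ outside $B$, we get $\mathbb P(\sigma\le t)\le t/y\le1/4$. Hence $P^t_{\hat\pi}(s^*,B)\ge3/4$.

By (2), $\bar d_{\hat\pi}(t)<1/2$, so $P^t_{\hat\pi}(s,B)\ge1/4$ for every $s$. It follows that $\max_s\mathbb E_s^{\hat\pi}[T_B]\le4t\le y$. But $\hat\pi$ agrees with $\pi_B$ outside $B$, so this maximum equals $\|v_B\|_\infty>y$, a contradiction. ∎

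### 7.2 Every Policy Visits the Recurrent State at a Steady Rate

Set
$$j=1+\lceil\log_2(1+h/x)\rceil\ge2,\qquad \ell=2xj.$$
Since $x\le2h$, we have $\ell\lesssim x\log(1+h/x)$.

**Lemma 7.2.** *For every policy $\pi$ and state $s$,*
$$\mathbb P^\pi_s(T^+\le3\ell)\ge\frac{\ell}{2(h+\ell)}.$$

*Proof.* First let $s\ne\bar s$ and put $q=\mathbb P_s^\pi(T^+\le2\ell)$. Let $\sigma$ be the first time $t\ge\ell$ with $s_t\in B_x$. Since $\|v_{B_x}\|_\infty\le x$, Markov's inequality shows that from any state the chain avoids $B_x$ for $2x$ steps with probability at most $1/2$. Therefore
$$\mathbb P(\sigma>2\ell)\le2^{-j}\le x/h.$$

Apply optional stopping to (4) at the bounded time $\theta=\sigma\wedge T^+\wedge2\ell$. This gives $\mathbb E[\theta]\le\mathbb E[D(s_\theta)]$. If $\theta=\sigma$, then $D(s_\theta)\le x$. Otherwise $T^+\le2\ell$ or $\sigma>2\ell$. Also, $\theta\ge\ell$ on the event $T^+>2\ell$. Combining these observations,
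$$\ell(1-q)\le\mathbb E[\theta]\le x+h\,(q+x/h)=2x+hq.$$
As $\ell\ge4x$, we obtain $q\ge\ell/(2(h+\ell))$.

If $s=\bar s$, condition on the first step and use $2\ell+1\le3\ell$. ∎

### 7.3 From Steady Visits to Mixing

The next lemma combines the splitting construction of Athreya & Ney (1978) and Nummelin (1978) with the binomial smoothing of lazy chains, used for instance by Peres & Sousi (2015).

**Lemma 7.3.** *Under Assumption 4.3, let $m\ge1$ be an integer and suppose $\mathbb P_s^\pi(T^+\le m)\ge p>0$ for every $s$. Then*
$$t_{\rm mix}(\pi)\le4m/p+17m^2/\varepsilon.$$

*Proof.* Write $P_\pi=\varepsilon I+(1-\varepsilon)K$ with $K$ stochastic. Then $P_\pi^t=\mathbb E[K^{Z_t}]$, where $Z_t\sim{\rm Bin}(t,1-\varepsilon)$. The likelihood ratio of $Z_t$ with respect to $Z_{t+1}$ at the value $i$ is $(t+1-i)/((t+1)\varepsilon)$. Its variance under the law of $Z_{t+1}$ is at most $1/(t\varepsilon)$. By Cauchy–Schwarz,
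$$\|P_\pi^t(\bar s,\cdot)-P_\pi^{t+1}(\bar s,\cdot)\|_{TV}\le\frac1{2\sqrt{t\varepsilon}}. \tag{5}$$

Divide time into blocks of $m$ steps. If a block starts from state $s$, toss an independent coin with success probability $p/\mathbb P^\pi_s(T^+\le m)$. Mark the block if the coin succeeds and one of its steps lands on $\bar s$.

The index $J$ of the first marked block is geometric with parameter $p$, whatever the initial state. The time $\sigma$ of the first landing on $\bar s$ in that block is a randomized stopping time, and $(J-1)m<\sigma\le Jm$.

Let $k=\lceil3/p\rceil$, $n=\lceil16m^2/\varepsilon\rceil$ and $t=km+n$. Given $J=i\le k$, the law of $s_t$ is a mixture of the measures $P_\pi^{t-r}(\bar s,\cdot)$ with $(i-1)m<r\le im$. These exponents are at least $n$ and differ by less than $m$. By (5), any two such mixtures are within $m/(2\sqrt{n\varepsilon})\le1/8$ of each other. Hence
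$$\bar d_\pi(t)\le(1-p)^k+\tfrac18<\tfrac14 .$$
The claim follows from (2). ∎

*Proof of Theorem 5.1.* The lower bound is Lemma 7.1. Lemmas 7.2 and 7.3 give, for every policy,
$$t_{\rm mix}(\pi)\le24(h+\ell)+153\,\ell^2/\varepsilon\lesssim\Phi(x).\qquad∎$$

## 8 Proof of Theorem 5.2

### 8.1 Construction

The construction has parameters $b\in\{0,1\}$, even integers $N,L\ge2$, and a rational $\eta\in(0,1)$. Take a Label Cover instance from Fact 3.2(i) with $\xi=1/(4N)$. We encode labels as coordinates of a vector, as in the long code (Bellare et al., 1998) and the partition systems of Feige (1998).

There are three types of states, and an action is a pair $(\alpha,j)\in\Sigma\times\mathbb Z_N$. Define a kernel $K_0$ as follows.

- **Stations $i\in\mathbb Z_N$.** With probability $1-1/L$, *advance* to station $i+b$. Otherwise move to $(i,u)$, where $u$ is the left endpoint of a uniformly random edge.
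- **Encoders $(i,u)\in\mathbb Z_N\times U$.** Draw a uniform edge $e=(u,w)$ at $u$. Draw $z\in\mathbb Z_N^\Sigma$ uniformly subject to $z_{\varphi_e(\alpha)}=i$. Move to $(w,z)$.
- **Decoders $(w,z)\in W\times\mathbb Z_N^\Sigma$.** Move to station $j+3b$.

Let $\bar s$ be station $0$. Let $\nu$ be the equal mixture of the point mass at $\bar s$ and the uniform distribution on all states. Set
$$K(\cdot|s,a)=(1-\eta)K_0(\cdot|s,a)+\eta\,\nu,\qquad P=\varepsilon I+(1-\varepsilon)K .$$
We call a draw from $\nu$ a *reset*.

For fixed parameters this MDP has polynomial size. It satisfies Assumption 4.3. Every transition has probability at least $\eta/(4S)$, so Assumption 4.1 holds and $t_{\rm hit}\le4S/\eta$.

### 8.2 The Two Cases

**Lemma 8.1.** *If no labeling satisfies more than a fraction $\xi$ of the edges, then $t_{\rm mix}\le1500L$.*

*Proof.* Fix a policy $\pi$, and first consider $K_0$. Let $\lambda_i$ be the law of the decoder state reached from station $i$, given that the first step is to an encoder. We claim that
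$$\|\lambda_i-\lambda_{i'}\|_{TV}\le1/2\qquad\text{for all }i,i'. \tag{6}$$

Fix $i$. The sampled edge $e=(u,w)$ is uniform, so the law of $w$ does not depend on $i$. Let $p_w$ be the conditional law of $\varphi_e(\alpha)$ given $w$. Label each $u$ randomly according to $\pi(\cdot|(i,u))$, and label each $w$ by a mode of $p_w$. The expected fraction of satisfied edges is $\mathbb E_w[\max_\beta p_w(\beta)]$, which is therefore at most $\xi$.

Given $w$, the density of $z$ with respect to the uniform law is
$$\sum_\beta p_w(\beta)\,N\,\mathbf 1(z_\beta=i).$$
Under the uniform law the coordinates are independent, so this density has variance $(N-1)\sum_\beta p_w(\beta)^2\le N\max_\beta p_w(\beta)$. By Cauchy–Schwarz, $\lambda_i$ is within $\frac12\sqrt{N\xi}=\frac14$ of the law under which $z$ is uniform and independent of $w$. This proves (6).

Now couple two copies from arbitrary states.

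1. Run them independently for two steps. Each is then at a station with probability at least $(1-1/L)^2\ge1/4$.
2. If both are at stations, use common coins to decide when to leave for an encoder. They leave within $L$ steps with probability at least $1/2$.
3. By (6), they can then be coupled to reach the same decoder with probability at least $1/2$.

So the copies meet by time $L+3$ with probability at least $1/64$.

Resets can only decrease the distance between two laws, because they can be applied to both copies together. Under $P$, the number of $K$-steps by time $t$ is ${\rm Bin}(t,1-\varepsilon)$. By Chebyshev's inequality it is below $t/4$ with probability at most $4/t$. For $t=600(L+3)\le1500L$,
$$\bar d_\pi(t)\le4/t+(63/64)^{150}<1/4.\qquad∎$$

**Lemma 8.2.** *Suppose a labeling satisfies every edge.*

(i) *If $b=0$, then $t_{\rm mix}>1/(4\eta)$.*

(ii) *If $b=1$ and $\eta=\varepsilon/N^2$, then $t_{\rm mix}>N^2/(128\varepsilon)$.*

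*Proof.* Let the labeling be $(\alpha_u),(\beta_w)$. Play $\alpha=\alpha_u$ at $(i,u)$ and $j=z_{\beta_w}$ at $(w,z)$. Define a phase in $\mathbb Z_N$ by
$$\phi(i)=i,\qquad\phi(i,u)=i+b,\qquad\phi(w,z)=z_{\beta_w}+2b.$$
Under this policy, every $K_0$-step adds exactly $b$ to the phase. Compare the chains started at stations $0$ and $N/2$. Each has a reset by time $t$ with probability at most $\eta t$.

If $b=0$, their phases remain $0$ and $N/2$ until a reset. Hence $\bar d_\pi(t)\ge1-2\eta t$, and (2) gives (i).

If $b=1$, the phase gains $Z_t\sim{\rm Bin}(t,1-\varepsilon)$ in the absence of resets. Consider the two open arcs of radius $N/4$ centered at $(1-\varepsilon)t$ and $(1-\varepsilon)t+N/2$ modulo $N$. They are disjoint. By Chebyshev's inequality, each chain's phase lies outside its own arc with probability at most $16t\varepsilon/N^2+\eta t$. Thus $\bar d_\pi(t)\ge1-34t\varepsilon/N^2$, which exceeds $1/2$ for $t\le N^2/(128\varepsilon)$. ∎

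### 8.3 The Hitting Time and the Choice of Parameters

**Lemma 8.3.** *For every Label Cover instance, policy $\pi$ and state $s$:*

(i) $\mathbb E_s^\pi[T^+]\le4/\eta$.

(ii) *If $b=1$, $L\ge4$ and $\eta\le1/(2N)$, then* $\mathbb E_s^\pi[T^+]\le8L\,4^{N/L}$.

*Proof.* Each step resets to $\bar s$ with probability at least $\eta/4$, which gives (i).

For (ii), split a trajectory of $K$ into rounds. A round first waits until the chain is at a station. From any state this happens within two steps with probability at least $(1-\eta)^2\ge1/2$, so the wait has mean at most $4$. The round then continues through the first step that is not an advance, which takes at most $L$ steps in expectation.

Conditionally on the past, a round contains $N$ consecutive advances with probability
$$(1-1/L)^N(1-\eta)^N\ge\tfrac12\,4^{-N/L}.$$
Such a round lands on $\bar s$. At most $2\cdot4^{N/L}$ rounds are therefore needed in expectation, and each has conditional mean length at most $L+4\le2L$. Holding at most doubles the expected time. ∎

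*Proof of Theorem 5.2.* We give one reduction for each term of (1).

**First term.** Take $b=0$, $N=L=2$ and $\eta=4/h$. Assumption 4.2 holds by Lemma 8.3(i). Lemmas 8.1 and 8.2 give $t_{\rm mix}\le3000\le\tau$ in one case and $t_{\rm mix}>h/16$ in the other.

**Second term.** Let $\tau'=\min\{\tau,h\}$ and let $L$ be the largest even integer at most $\tau'/1500$. Then $L\ge4$ and $L\ge\tau'/3000$. Take
$$b=1,\qquad N=L\,\big\lfloor\log_4\!\big(h/(8L)\big)\big\rfloor,\qquad\eta=\varepsilon/N^2 .$$
Since $h/(8L)\ge187\,h/\tau'$,
$$N\ge L\log_4(1+h/\tau')\gtrsim\tau'\log(1+h/\tau')\ge(\log2)\,\tau\log(1+h/\tau).$$
The last step uses $\tau\log(1+h/\tau)\le h$ when $\tau>h$. Assumption 4.2 holds by Lemma 8.3(ii). Lemmas 8.1 and 8.2 give $t_{\rm mix}\le1500L\le\tau$ in one case and $t_{\rm mix}>N^2/(128\varepsilon)$ in the other.

The larger of $h/16$ and $N^2/(128\varepsilon)$ is at least $c\Phi(\tau)$ for a universal $c$. Using the corresponding reduction proves the theorem. ∎

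## 9 Proof of Theorem 5.4

Under Assumption 4.1, $t_{\rm mix}=\infty$ if and only if some deterministic policy is periodic. One direction is immediate. For the other, suppose all deterministic policies are aperiodic. Then so is every policy, so each $\pi$ has $\bar d_\pi(t)<1/4$ for some $t$. This condition is open in $\pi$, and compactness gives a common $t$. The period of a given policy is computable in polynomial time, so deciding $t_{\rm mix}<\infty$ is in coNP.

**Part (i).** A periodic policy has $T^+\ge2$ almost surely from $\bar s$. If $h\le2$, this forces $T^+=2$ almost surely. Such a policy exists exactly when some action at $\bar s$ has no self-loop and each of its successors has an action that returns to $\bar s$ surely. This can be checked directly.

**Part (ii).** Take a formula from Fact 3.2(ii), and add the clause $X\vee\neg X$ for every variable $X$ occurring in it. In the unsatisfiable case, every assignment still falsifies at least a fraction $\rho/4$ of the clauses. Let $\kappa=\delta/6$. The states are $\bar s$, the clauses and the literals.

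- From $\bar s$, move to a uniformly random clause.
- At a clause, the action selects one of its literals. Move to that literal with probability $\kappa$, and to $\bar s$ otherwise.
- At a literal $\lambda$, move to $\neg\lambda$ with probability $\kappa$. Otherwise, the action *true* moves to a uniformly random clause and the action *false* moves to $\bar s$.

Duplicate actions where needed so that every state has three. Under every policy and from every state,
$$\mathbb P(T^+\le2)\ge(1-\kappa)^2. \tag{7}$$
Hence $\mathbb E[T^+]\le2/(1-2\kappa)\le2+\delta$. The added clauses make one literal of each variable reachable from $\bar s$, and that literal leads to its negation. So every policy is irreducible.

*Satisfiable case.* Let each literal play its value under a satisfying assignment, and let each clause select a true literal. Every transition then crosses between $\{\bar s\}\cup\{\text{true literals}\}$ and its complement. The policy is periodic, so $t_{\rm mix}=\infty$.

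*Unsatisfiable case.* Fix any policy, and let $p_\lambda$ be its probability of playing *true* at $\lambda$. Start at $\bar s$, and condition on the first clause $\Gamma$ and the literal $\lambda$ selected there. The paths
$$\bar s,\Gamma,\lambda,\bar s\qquad\text{and}\qquad\bar s,\Gamma,\lambda,\neg\lambda,\text{(any clause)},\bar s$$
have total conditional probability at least
$$\kappa^2(1-\kappa)^2\,(1-p_\lambda+p_{\neg\lambda}).$$
Assign $X$ the value true when $p_X\ge p_{\neg X}$. Every false literal $\lambda$ then has $1-p_\lambda+p_{\neg\lambda}\ge1$. The clause $\Gamma$ is falsified with probability at least $\rho/4$, so $\mathbb P_{\bar s}(T^+\in\{3,5\})\gtrsim\kappa^2$.

Since $\mathbb P_{\bar s}(T^+=2)=1-\kappa$, both $P_\pi^5(\bar s,\bar s)$ and $P_\pi^6(\bar s,\bar s)$ are $\gtrsim\kappa^2$. Together with (7), this gives $P_\pi^7(s,\bar s)\ge c\kappa^2$ for all $s$. Thus $\bar d_\pi(7)\le1-c\kappa^2$, and submultiplicativity yields $t_{\rm mix}\le C/\delta^2$. ∎

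## 10 Proof of Proposition 5.5

**Approximation.** By Kac's lemma, $\sup_\pi1/\mu^\pi(s)$ is the largest mean return time to $s$. Fact 3.1 with $B=\{s\}$ computes it, and a linear program computes $\pi^*$. The sum
$$\sum_s\mu^{\pi^*}(s)\sup_\pi\frac1{\mu^\pi(s)}$$
is at least $C_{\rm cov}$, and each of its $S$ terms is at most $C_{\rm cov}$. It is therefore an $S$-approximation.

**Hardness.** Let $G$ have $n\ge2$ vertices and independence number $k$. We may assume it has no isolated vertices, by adding a vertex adjacent to all others. Use states $\bar s$, $o$, and $y_i,z_i$ for each vertex $i$.

- From $\bar s$, move to $o$ with probability $n^{-2}$, and otherwise to a uniform $y_i$.
- From $o$, move to a uniform $z_i$. From each $z_i$, move to $\bar s$.
- At $y_i$, the action *out* earns reward $1$ and moves to $z_i$. The action *in* moves to $z_j$ for a uniform neighbor $j$ of $i$.

All other rewards are zero. Every policy is irreducible and every regenerative cycle has length $3$, so $h=3$. The optimal policy always plays *out* and has $3\mu^{\pi^*}(z_i)=1/n$.

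Each $\mu^\pi$ is a convex combination of stationary distributions of deterministic policies (Puterman, 2005, Section 8.8). By convexity, $C_{\rm cov}$ is attained at a deterministic policy. For such a policy, call $i$ *starved* if $y_i$ plays *in* and no neighbor of $i$ does. The starved vertices form an independent set, and every independent set arises this way.

If $i$ is starved, then $3\mu^\pi(z_i)=n^{-3}$ and $z_i$ contributes $n^2$ to the coverage sum. Otherwise $3\mu^\pi(z_i)\ge1/(2n^2)$ and it contributes at most $2n$. The remaining $n+2$ states contribute $1$ each. Hence
$$n^2k\le C_{\rm cov}\le n^2k+2n^2+n+2\le4n^2k .$$
Since $S=2n+2$, the claim follows from Fact 3.2(iii). ∎
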